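# An acute-angle proof of the topology tests for partially observed meshed distribution grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—Doddi, Deka and Salapaka showed how the lines between observed nodes of a distribution grid, and the hidden nodes that join observed nodes, can be read from the observed block of the full inverse voltage covariance matrix. This article gives a short, self-contained proof in the same setting: linearized power flow on resistive-inductive lines, uncorrelated non-degenerate injections, and no cycle shorter than five. The closed-form inversion and the cancellation behind the earlier proof are replaced by one observation: a common voltage drop drives flows through any two lines at an acute angle to each other. The original test for hidden nodes holds for almost every injection covariance. We determine its exceptions exactly, and show that a variant of it has none when line reactances are positive.

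**Keywords**—distribution grids, topology, hidden nodes, inverse covariance, sign rules.

## I. INTRODUCTION

The operator of a distribution grid often has to infer which lines are in service from voltage measurements at its buses. The inverse covariance matrix $J$ of the voltages suits this task because its entries are local. Bolognani et al. [4] used the signs in the inverse covariance of voltage magnitudes to learn radial grids with a uniform resistance-to-reactance ratio. Deka, Talukdar, Chertkov and Salapaka [2], [3] included phase measurements and removed the uniformity condition. They showed that in a triangle-free grid the lines are the negative entries of $J_{vv}+J_{\theta\theta}$, the sum of the magnitude and phase blocks of $J$. A survey is given in [5].

Doddi, Deka and Salapaka [1] extended this approach to meshed grids with hidden nodes. Their main result [1, Theorem 3] gives two tests on $J^{\mathcal{OO}}$, the block of $J$ indexed by the observed nodes. One finds the lines between observed nodes, and the other finds the pairs with a hidden common neighbor. Estimating $J^{\mathcal{OO}}$ from data is a separate problem, which [1] treats numerically by a sparse plus low-rank decomposition (see also [6]).

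The proof in [1] imports the sign and sparsity pattern of $J$ from [2]. The shortest complete argument that we know of thus has five steps:

1. Invert the injection covariance explicitly and expand the blocks of $J$ into sixteen matrix products [2, Theorem 2].
2. Compute the entries of the inverse covariance for the DC model [2, Theorems 1 and 6].
3. Deduce the sparsity pattern of each block of $J$ [2, Theorem 3].
4. Add two blocks so that the active-reactive cross terms cancel, leaving two matrices of DC type [2, Theorem 7 and Corollary 1].
5. Locate the hidden nodes using the absence of short cycles [1].

### A. Contribution

We replace the first four steps by a one-line inequality, Eq. 4, applied to the terms of a single block product. No inverse is computed, nothing has to cancel, and the DC model becomes a special case rather than a prerequisite. The proof uses only the factorization of a positive definite matrix and the fact that multiplying by a complex number preserves angles. The statistic $J_{vv}+J_{\theta\theta}$ comes from [2], and we use the cycle condition as [1] and [2] do.

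One point in the statement needs care. The hidden-node test of [1] relies on $J_{vv}(i,j)\neq0$ for two-hop neighbors. In [3] this is asserted outside a set of parameters of measure zero, while [1] leaves that qualification unstated. We prove the assertion, identify the exceptional set, and show by example that it is not empty. We also show that testing $J_{vv}+J_{\theta\theta}$ instead removes the exception when reactances are positive.

Section II sets up the model, and Section III contains the theorem and its proof. Section IV derives the reconstruction of the grid from $J^{\mathcal{OO}}$. Section V gives two examples that mark the limits of the result, and Section VI concludes.

## II. POWER GRID MODEL

**Notation:** The grid is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with a reference node $0$. The other nodes are divided into an observed set $\mathcal O$ and a hidden set $\mathcal H$. We identify $a+\hat i b\in\mathbb C$ with $(a,b)^T\in\mathbb R^2$. A star denotes complex conjugation, and a dot denotes the inner product of $\mathbb R^2$.

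**Assumption 1:** $\mathcal G$ has no cycle of length three or four.

Each line $e$ has resistance $r_e\ge0$ and reactance $x_e>0$. (Purely resistive lines are treated in a note in Section III.) Put
$$y_e=g_e+\hat i\beta_e=\frac1{r_e-\hat i x_e}.$$
Every $y_e$ has argument in $(0,\pi/2]$, so $y_e\cdot y_f>0$ for all lines $e,f$.

Let $u_k=(v_k,\theta_k)^T$ be the voltage magnitude and phase at node $k$ relative to the reference, so that $u_0=0$. Let $P_k=(p_k,q_k)^T$ be the injection. The linearized AC power flow (LC-PF) model of [1] is
$$P_k=\sum_{l:(kl)\in\mathcal E}A_{kl}(u_k-u_l),\qquad A_e=\begin{bmatrix}g_e&\beta_e\\ \beta_e&-g_e\end{bmatrix}.\tag{1}$$
In complex notation, a voltage drop $w$ across line $e$ drives the flow $A_ew=y_ew^*$.

We group the variables by node. On the non-reference nodes, Eq. 1 reads $P=Hu$, where $H$ has the symmetric $2\times2$ blocks
$$H_{ki}=H_{ik}=\begin{cases}\sum_{l:(kl)\in\mathcal E}A_{kl}&\text{if }i=k,\\ -A_{ki}&\text{if }(ki)\in\mathcal E,\\ 0&\text{otherwise.}\end{cases}\tag{2}$$
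The matrix $H$ is invertible, as the model presumes. Indeed, if $Hu=0$, then in complex arithmetic $0=\sum_k u_kP_k=\sum_{(kl)\in\mathcal E}y_{kl}|u_k-u_l|^2$. Taking imaginary parts and using connectivity gives $u=0$.

**Assumption 2:** Injections at distinct non-reference nodes are uncorrelated, and the $2\times2$ covariance matrix $C_k$ of each $P_k$ is positive definite.

Active and reactive injections at the same node may be correlated. Positive definiteness is exactly what is needed for $J$ to exist.

**Voltage statistics:** The covariance of $u$ is $H^{-1}\operatorname{diag}(C_k)H^{-1}$. Its inverse is $J=H\operatorname{diag}(C_k^{-1})H$, with blocks
$$J_{ij}=\begin{bmatrix}J_{vv}(i,j)&J_{v\theta}(i,j)\\ J_{\theta v}(i,j)&J_{\theta\theta}(i,j)\end{bmatrix}=\sum_{k\neq0}H_{ki}\,C_k^{-1}H_{kj}.\tag{3}$$
The matrix $J^{\mathcal{OO}}$ consists of the blocks with $i,j\in\mathcal O$. The statistic $J_{vv}(i,j)+J_{\theta\theta}(i,j)$ is the trace $\operatorname{tr}J_{ij}$.

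## III. TOPOLOGY TESTS UNDER PARTIAL OBSERVABILITY

Statements (a) and (c) below are Theorem 3 of [1], with its exceptional set made explicit. Statement (b) is the variant without exceptions. No condition on the placement of hidden nodes is needed.

**Theorem 1.** *Consider the model of Section II under Assumptions 1 and 2, and let $i,j$ be distinct observed nodes.*

*(a) $(ij)\in\mathcal E$ if and only if $\operatorname{tr}J_{ij}<0$.*

*(b) Let $(ij)\notin\mathcal E$. Then $i,j$ have a hidden common neighbor, necessarily unique, if and only if $\operatorname{tr}J_{ij}\neq0$ and they have no observed common neighbor.*

*(c) The equivalence in (b) also holds with $J_{vv}(i,j)$ in place of $\operatorname{tr}J_{ij}$, except precisely when $i,j$ have a hidden common neighbor $h$ with $y_{hi}^TC_h^{-1}y_{hj}=0$. For any fixed line impedances, this happens only on a set of injection covariances of measure zero.*

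*Proof:* Being positive definite, $C_k^{-1}$ equals $w_1w_1^T+w_2w_2^T$ for some non-zero $w_1,w_2\in\mathbb R^2$. Multiplication by $w_s^*$ preserves the acute angle between $y_e$ and $y_f$. Hence, for any lines $e,f$,
$$\operatorname{tr}\big(A_eC_k^{-1}A_f\big)=\sum_{s=1}^2(A_ew_s)\cdot(A_fw_s)=\sum_{s=1}^2(y_ew_s^*)\cdot(y_fw_s^*)>0.\tag{4}$$
By Eq. 2, a node $k$ contributes to Eq. 3 only if it is equal or adjacent to each of $i$ and $j$.

If $(ij)\in\mathcal E$, only $k=i$ and $k=j$ contribute, as there are no triangles. Each contributes the negative of a non-empty sum of matrices $A_eC_k^{-1}A_f$. So $\operatorname{tr}J_{ij}<0$ by Eq. 4.

If $(ij)\notin\mathcal E$, only a common neighbor can contribute. There is at most one, as there are no cycles of length four. Thus
$$J_{ij}=\begin{cases}A_{ki}C_k^{-1}A_{kj}&\text{if }i,j\text{ have a common neighbor }k\in\mathcal O\cup\mathcal H,\\ 0&\text{otherwise.}\end{cases}\tag{5}$$
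In the first case the trace is positive by Eq. 4, and $k$ is hidden exactly when $i,j$ have no observed common neighbor. This proves (a) and (b).

The first column of $A_e$ is $y_e$, so the first case of Eq. 5 gives $J_{vv}(i,j)=y_{ki}^TC_k^{-1}y_{kj}$. This is a rational function of the three entries of $C_k$ that is positive at $C_k=I$, so its zero set has measure zero. This proves (c). ∎

**Note (the exceptional set):** The exception in (c) cannot occur if the lines $(hi)$ and $(hj)$ have the same ratio $r/x$, since $y_{hi}$ is then a positive multiple of $y_{hj}$. Nor can it occur if $\operatorname{Cov}(p_h,q_h)\le0$, since $C_h^{-1}$ then has non-negative entries and a positive diagonal.

**Note (DC power flow):** In the DC model the blocks are the positive scalars $A_e=\beta_e$ and $C_k=\operatorname{Var}(p_k)$, and Eq. 4 is immediate. The same proof shows that $J(i,j)$ is negative on lines, positive for pairs with a non-reference common neighbor, and zero for all other distinct pairs. This gives the DC tests of [1].

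**Note (purely resistive lines):** Statements (a) and (c) also allow lines with $x_e=0<r_e$. Invertibility of $H$ follows by adding real and imaginary parts in the argument after Eq. 2. Eq. 4 holds weakly, and strictly for $e=f$. This suffices for (a), because the term with $e=f=(ij)$ is present whenever $(ij)\in\mathcal E$. Eq. 5 is unchanged, and the rational function in (c) is positive whenever all entries of $C_k^{-1}$ are positive.

## IV. RECONSTRUCTION FROM THE OBSERVED BLOCK

To recover the lines at hidden nodes, the pairs found by Theorem 1(b) must be grouped by their hidden neighbor. We use the grouping rule of [1, Algorithm 1], and justify it for meshed and radial grids together.

**Assumption 3:** Hidden nodes are pairwise non-adjacent, each has at least two observed neighbors, and no cycle of length six contains three of them.

This covers both settings of [1], with degrees counted after the reference is removed. There, hidden nodes are not leaves, and are either three or more hops apart or are non-adjacent nodes of a radial grid. In the first setting, note that among any three nodes of a six-cycle, two are within two hops.

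**Algorithm 1: Reconstruction from $J^{\mathcal{OO}}$**

1. Join distinct $i,j\in\mathcal O$ whenever $\operatorname{tr}J_{ij}<0$.
2. Let $\mathcal F$ be the set of pairs of distinct observed nodes with $\operatorname{tr}J_{ij}>0$ and no common neighbor in the graph of Step 1.
3. For each $(ij)\in\mathcal F$, form $S_{ij}=\{i,j\}\cup\{k:(ik),(jk)\in\mathcal F\}$.
4. For each distinct set so formed, add one hidden node adjacent to all its members.

**Corollary 1.** *In the model of Section II under Assumptions 1–3, Algorithm 1 applied to the exact matrix $J^{\mathcal{OO}}$ returns $\mathcal G$ with its reference node deleted, up to the names of the hidden nodes.*

*Proof:* Step 1 is correct by Theorem 1(a). By Theorem 1(b) and the absence of triangles, $\mathcal F$ consists of the observed pairs $(ij)$ that have a hidden common neighbor. Denote this unique node by $h_{ij}$.

Every observed neighbor of $h_{ij}$ lies in $S_{ij}$. Conversely, let $k\in S_{ij}\setminus\{i,j\}$. If $h_{ij},h_{jk},h_{ik}$ were distinct, they would lie on a six-cycle with $i,j,k$. So two of them coincide. That node is adjacent to $i$, $j$ and $k$, and equals $h_{ij}$ by uniqueness. Hence $S_{ij}$ is the set of observed neighbors of $h_{ij}$.

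Each hidden node has two observed neighbors, so it equals some $h_{ij}$. By uniqueness, different hidden nodes give different sets. No line joins two hidden nodes, so Step 4 supplies exactly the remaining nodes and lines. ∎

## V. TWO EXAMPLES

Both examples use the path $0-i-h-j$ with $h$ hidden, which satisfies Assumptions 1 and 3.

**The exception in Theorem 1(c) occurs.** Take $y_{hi}=1+2\hat i$, $y_{hj}=2+\hat i$ and $C_h=\begin{bmatrix}5&4\\4&5\end{bmatrix}$. Eq. 5 gives
$$J_{ij}=\frac19\begin{bmatrix}1&2\\2&-1\end{bmatrix}\begin{bmatrix}5&-4\\-4&5\end{bmatrix}\begin{bmatrix}2&1\\1&-2\end{bmatrix}=\frac19\begin{bmatrix}0&-15\\15&40\end{bmatrix}.$$
The test based on $J_{vv}(i,j)$ misses $h$, while the trace detects it. So [1, Theorem 3(b)] is false if read as a claim about all parameter values, and Theorem 1(c) gives its exact range of validity.

**The input $J^{\mathcal{OO}}$ cannot always be replaced by the covariance of the observed voltages.** Give all three lines the same matrix $A$, and set every $C_k=I$. Then
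$$Au_i=P_i+P_h+P_j,\qquad A(u_j-u_i)=P_h+2P_j.$$
Compare this with the path $0-i-j$, which has no hidden node. Take $A_{0i}=A$, $A_{ij}=\frac35A$, $C_i=\frac65I$ and $C_j=\frac95I$. Then
$$Au_i=P_i+P_j,\qquad A(u_j-u_i)=\tfrac53P_j.$$
In both grids the two displayed vectors have covariances $3I$ and $5I$, and cross-covariance $3I$. The observed voltages therefore have the same covariance, although $\operatorname{tr}J_{ij}$ is positive in the first grid and negative in the second. A guarantee for extracting $J^{\mathcal{OO}}$ from that covariance thus needs hypotheses beyond Assumptions 1–3. Neither [1, Theorem 3] nor this article asserts one.

## VI. CONCLUSION

For linearized grids with uncorrelated non-degenerate injections and no cycle shorter than five, the topology tests of [1] follow from a single fact: the flows driven through two lines by a common voltage drop form an acute angle. The same argument identifies the exceptions to the original hidden-node test. When reactances are positive, it also shows that one statistic, the trace of a block of $J^{\mathcal{OO}}$, serves for both tests without exception. Conditions under which $J^{\mathcal{OO}}$ is determined by the observed voltages are not addressed here.
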